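# Earning a Quarter of the Optimal Delay Sensitive Reward Online in a Single Server Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a preemptive single server queue in which job sizes are revealed on arrival. A job with sojourn time $W$ earns $f(W)$, where $f$ is nonnegative, non-increasing and common to all jobs. We give a deterministic online discipline that, knowing $f$, earns at least $1/4$ of the offline optimum on every arrival sequence. It needs no extra speed and no restriction on the job sizes or on how fast $f$ decays. The constant is sharp: for each exponential reward, no deterministic online discipline guarantees more in continuous time. For exponential rewards, $(1-\varepsilon)/4$ is attainable in polynomial time. If $f$ is unknown and sizes lie in $[1,2^K)$, the best guarantee of a randomized discipline is $\Theta(1/K)$. Shortest predicted sojourn time (SPST) has no positive guarantee for any exponential reward.

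## I. Introduction

The shortest remaining processing time (SRPT) discipline minimizes the total sojourn time on every arrival sequence [2]. It therefore settles the single server problem when the worth of a job falls linearly with delay. In many systems the decay has a different shape.

1. *Quantum information processing:* A waiting qubit decoheres, and its chance of surviving a sojourn time $W$ is modeled as $\exp(-\kappa W)$ [3].
2. *Multimedia streaming:* A packet is useful until its playback time and useless afterwards.
3. *Online services:* Customer satisfaction may stay level for a while and then drop at several thresholds.

This paper determines how much of the optimal reward a deterministic online discipline can guarantee over all such rewards and all arrival sequences.

### A. Related work and Motivation

Sushmitha Shree, Mandal, Chatterjee and Jagannathan [1] asked which discipline maximizes a non-increasing function of the sojourn times. They solved the case of a single batch. For arrivals over time they proposed SPST, and their simulations raised the possibility that it is optimal on every arrival sequence. They proved that it earns at least as much as first come first serve (FCFS) for equal job sizes, a family of two-point interarrival laws and exponential rewards with $\kappa\ge\ln 2$. They left the general problem open.

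The closest guarantee against the optimum is due to Awerbuch, Azar and Regev [4]. They allow each job its own reward function, and they obtain a constant ratio if rewards do not fall too quickly on the time scale of the job's size. This excludes hard deadlines, as well as exponential rewards with unbounded sizes. With arbitrary job-specific rewards, no constant is possible even with randomization [5], and positive results use a faster server [6].

Several other cases are understood. Baruah, Haritsa and Sharma [7] complete half the optimal number of jobs when deadlines are ordered as the arrivals are. This covers a reward with a single step down to zero. Woeginger [8] considered jobs that must start on arrival or be lost. He obtained $1/4$ for equal sizes and for certain weights determined by size, with a matching bound for equal sizes. Borodin, He and Mottu [9] recently extended his approach to jobs with slack. For weights that are non-increasing in size, they obtain $1/5$ of the non-preemptive optimum. In [7]–[9], a job keeps its full value until its deadline. Gafni and Yaish [10] allow geometric decay, for jobs of unit size.

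We know of no earlier constant guarantee at unit speed for arbitrary sizes, even for the reward $\exp(-\kappa W)$.

### B. Contributions

We introduce a discipline called *balance and double* (BD). For every known, common, nonnegative and non-increasing $f$, it earns at least a quarter of the preemptive offline optimum on every finite input (Theorem 1). For bounded $f$, the same bound holds for long-term averages in every stable GI/GI/1 queue (Proposition 1). In continuous time, no deterministic online discipline improves on $1/4$ for any exponential reward (Theorem 2).

BD solves a finite optimization problem at the start of each of its phases, and we do not claim that this can be done exactly in polynomial time. Approximate solutions give $(1-\varepsilon)/4$ in polynomial time for exponential rewards. They give $1/7$ in pseudo-polynomial time for general $f$ and integer sizes (Proposition 2).

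We also show that knowledge of $f$ is essential. Without it, the best randomized guarantee for sizes in $[1,2^K)$ lies between $1/(24K)$ and $14/K$ (Theorem 3). It follows that, for every $\kappa>0$, SPST earns an arbitrarily small fraction of the optimum on some continuous-time inputs.

The switching rule of BD is Woeginger's, and Theorem 2 adapts his adversary [8]. The device of editing the opponent's pending jobs is used in packet scheduling [11]. The new ingredients are the rule for choosing a group of waiting jobs and the exchange arguments that control a preemptive opponent whose jobs decay.

### C. Organization

Section II describes the model. Sections III and IV state the results for known and unknown reward functions. Section V derives Theorem 1 from five lemmas. The remaining proofs are in the Appendix.

## II. System Model

An *input* is a finite set of jobs. Job $i$ arrives at time $r_i\ge0$ and has size $S_i>0$. One server works at unit rate in continuous time. It may preempt, resume and share service at no cost. If job $i$ completes at time $C_i$, its sojourn time is $W_i=C_i-r_i$ and it earns $f(W_i)$. Here $f:(0,\infty)\to[0,\infty)$ is non-increasing and need not be continuous. A job that never completes earns nothing.

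An *online* discipline learns $r_i$ and $S_i$ at time $r_i$. Let $R_\pi$ be the total reward of discipline $\pi$. Let $R^*$ be the largest total reward of a schedule that knows the whole input.

A schedule is in *priority form* if it fixes an order on a subset of the jobs and always serves the first available unfinished job in that order. Any schedule can be put in priority form without delaying a completion. To do so, treat its completion times as deadlines and apply earliest deadline first, which meets every feasible set of deadlines [15].

BD acts only at arrivals and completions. Its guarantee therefore also holds in the slotted model of [1].

## III. Known Reward Function

### A. Balance and double (BD)

SPST serves the job that would earn the most if it were completed next. This can sacrifice many small jobs for one large job. BD compares groups of jobs instead.

**Definition 1 (List).** A list $L$ at time $t$ is a nonempty ordered set of waiting jobs. Its *size* $s(L)$ is the sum of their full sizes. Its *value* $v(L)$ is their total reward if they are served from scratch, in order, starting at $t$.

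**Definition 2 (Score).** The score of a list $L$ is $\min\{v(L),\,f(s(L))\}$.

The score balances what the list earns against what a newly arrived job of the same size would earn. For a single job $i$, the score is $f(t+S_i-r_i)$, the reward at its predicted sojourn time.

**Definition 3 (BD).** The discipline works in phases. It maintains a *plan*, a *stake* $b$ and a planned end time $z$.

1. A phase starts at a time $t_0$ at which some job is waiting, counting arrivals at $t_0$. Among the lists of largest score, choose one of least size. This list is the plan, $b$ is its score, and $z$ is $t_0$ plus its size.
2. The server follows the plan. When a job $i$ arrives at a time in $(t_0,z)$:
   - if $f(S_i)>2b$, make a *doubling switch*;
   - otherwise, if $r_i+S_i<z$, make a *shortening switch*;
   - otherwise, let $i$ wait.

   A switch replaces the plan by job $i$ alone and sets $b=f(S_i)$ and $z=r_i+S_i$. Unfinished jobs of the previous plan return to waiting, and any service they received is forgotten. Simultaneous arrivals are examined one at a time.
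3. The phase ends when the time reaches $z$. The next phase starts as soon as a job is waiting.

Every phase completes at least one job, so there are finitely many phases.

### B. Analytical guarantee

**Theorem 1.** *For every non-increasing $f:(0,\infty)\to[0,\infty)$ and every input, $R_{BD}\ge R^*/4$.*

**Theorem 2.** *Let $f(W)=\exp(-\kappa W)$ with $\kappa>0$. For every deterministic online discipline $\pi$ and every $\varepsilon>0$, there is a nonempty input, with real arrival times and sizes, on which $R_\pi\le(1/4+\varepsilon)R^*$.*

BD has a work conserving version. Run BD as a simulation, and reset the simulation whenever the real queue empties. The real server serves the simulated job if that job is really unfinished, and the oldest unfinished job otherwise. No job completes later than it does in the simulation.

**Proposition 1.** *Let $f$ be bounded. Let the interarrival times $Y_i$ and the sizes $S_i$ be independent i.i.d. sequences with $\mathbb E[S_1]<\mathbb E[Y_1]<\infty$. Almost surely, the long-term average reward $\bar r_{BD}$ of work conserving BD exists, and every schedule, even an offline one, satisfies*
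$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n f(W_i)\le4\,\bar r_{BD}.$$

*Proof.* Group the jobs by the busy periods of a work conserving server. Up to time shifts the groups are i.i.d., and the number $N$ of jobs in a group has finite mean. Treat each group as an input. No schedule earns more than $R^*$ from it, and work conserving BD earns at least $R^*/4$. By the renewal reward theorem, the left side is at most $\mathbb E[R^*]/\mathbb E[N]$, while $\bar r_{BD}$ exists and is at least a quarter of this. ∎

### C. Computing the plan

The list in step 1 can be found by exhaustive search. An approximate search is also enough. We count arithmetic operations and evaluations of $f$.

**Proposition 2.**

a) *For exponential $f$ and $0<\varepsilon<1$, a variant of BD earns at least $(1-\varepsilon)R^*/4$. It uses $O(n^3/\varepsilon)$ operations to start a phase with $n$ waiting jobs.*

b) *For general $f$ and integer sizes, a variant of BD earns at least $R^*/7$. The number of operations needed to start a phase is polynomial in the total size of the waiting jobs.*

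## IV. Unknown Reward Function

Unlike the disciplines compared in [1], BD uses $f$. The next theorem measures the cost of doing without it.

**Theorem 3.** *Let $K\ge1$ be an integer, and consider inputs with sizes in $[1,2^K)$.*

a) *There are such an input and $K$ exponential reward functions with the following property. Every schedule, even a randomized offline one, has expected reward at most $14R^*/K$ under one of these functions.*

b) *There is a randomized online discipline, using $K$ but not $f$, whose expected reward is at least $R^*/(24K)$ for every $f$ and every such input fixed in advance.*

**Corollary 1.** *Fix $\kappa>0$ and let $f(W)=\exp(-\kappa W)$. In continuous time, the infimum of $R_\pi/R^*$ over inputs is zero for SPST, SRPT, FCFS, last come first serve, preemptive shortest job first and processor sharing.*

*Proof.* These disciplines ignore $f$ and are unaffected by a change of time unit. Apply Theorem 3a, rescale time so that the unfavorable decay rate becomes $\kappa$, and let $K\to\infty$. ∎

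## V. Proof of Theorem 1

We compare BD with an opponent who holds the same unfinished jobs and may also hold one duplicate. The duplicate lets us pass a charge from one phase to the next.

**Definition 4 (Young job).** A job $h$ is young at time $t$ if $r_h\le t\le r_h+S_h$.

**Definition 5 (Residual schedule).** Let $t$ be the start or the end of a phase. A residual schedule at $t$ gives no service before $t$. It may use, at full size, any job that BD has not completed by $t$, including future arrivals. It may also use one additional job, called the *copy*. The copy has the same arrival time and size as some job that is waiting and young at $t$. Let $V(t)$ be the largest reward of a residual schedule at $t$.

The maximum exists because there are finitely many schedules in priority form. We always remove from a schedule the jobs that it does not complete.

Fix a phase that starts at $t_0$ and ends at $t_1$. Let $\mu$ and $x$ be the score and the size of its initial list, so that $f(x)\ge\mu$.

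**Definition 6 (Short length).** A length $y>0$ is short if $y<x$ or $f(y)>\mu$.

Any positive length below a short length is also short.

**Definition 7 (Types of jobs).** A job is *old* if it arrives by $t_0$ and *new* if it arrives in $(t_0,t_1)$. Thus the copy in a residual schedule at $t_0$ is old. In such a schedule, a job is

- *early* if it completes strictly before $t_1$;
- *late* if it receives no service before $t_1$;
- a *straddler* otherwise.

Suppose that the phase has $m\ge0$ doubling switches, at times $u_1\le\dots\le u_m$, caused by jobs of sizes $s_1,\dots,s_m$. Put $u_0=t_0$ and $u_{m+1}=t_1$. For $0\le l<m$, let $b_l$ be the stake just before doubling switch $l+1$. Let $b_m$ be the final stake. A new job has *class* $l$ if exactly $l$ doubling switches have been made once it has been examined.

The following lemmas are proved in the Appendix.

**Lemma 1.** *In any residual schedule at $t_0$, each old job earns at most $\mu$. A set of old jobs whose total size is short earns at most $\mu$ in total.*

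**Lemma 2.**

a) *We have $b_0\ge\mu$ and $u_1-u_0\le x$.*

b) *For $1\le l\le m$, we have $2b_{l-1}<f(s_l)\le b_l$ and $u_{l+1}-u_l\le s_l$. In particular, $s_l$ is short.*

c) *A job $i$ of class $l$ has $f(S_i)\le2b_l$ and $r_i+S_i\ge u_{l+1}$.*

**Lemma 3.** *In any residual schedule at $t_0$, the early jobs earn at most $\mu+2\sum_{l=0}^{m-1}b_l$ in total.*

**Lemma 4.** *Let $w$ be the largest of $\mu$ and the numbers $f(S_i)$ over new jobs $i$. By rearranging and deleting jobs, any residual schedule at $t_0$ can be turned into one without straddlers, at a loss of at most $w$.*

**Lemma 5.** *Suppose that the phase has no switch. Consider a residual schedule at $t_0$ that uses a copy, and suppose that no new job is shorter than the copy. By rearranging and deleting jobs, it can be turned into one without straddlers and without a late copy, at a loss of at most $2\mu$.*

*Proof of Theorem 1.* Let $a$ be the reward that BD earns in the phase. We show that
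$$V(t_0)\le4a+V(t_1).\tag{1}$$

Take a residual schedule of reward $V(t_0)$. We first eliminate its straddlers and then delete its early jobs. The late jobs that remain form a residual schedule at $t_1$, apart from two kinds of jobs.

- *Jobs that BD completed in this phase.* A late job completes after $t_1$, so deleting one costs at most what BD earned from it.
- *The old copy.* Deleting it costs at most $\mu$, by Lemma 1.

One of these deletions can sometimes be avoided. Suppose that $j$ is waiting and young at $t_1$, and that $S_j\le S_i$ and $r_j\ge r_i$. Then a copy of $j$ can be served in the time held by the late job $i$, and it earns at least as much. We call this *replacing* $i$ by a copy of $j$.

**Case 1 (no switch).** Here $m=0$, $b_0=\mu$ and $a\ge\mu$. Every new job $j$ is still waiting at $t_1$. By Lemma 2c, it is young at $t_1$ and has $f(S_j)\le2\mu$.

If there is no copy, apply Lemma 4. If some new job $j$ is shorter than the copy, apply Lemma 4 and then replace the old copy, if it is late, by a copy of $j$. Otherwise apply Lemma 5. In each event, the straddlers and the old copy together cost at most $2\mu$.

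The early jobs cost at most $\mu$ by Lemma 3, and the jobs completed by BD cost at most $a$. Hence
$$V(t_0)-V(t_1)\le3\mu+a\le4a.\tag{2}$$

**Case 2 (at least one switch).** Let $k$ be the job of the last switch. Then $r_k+S_k=t_1$, and $k$ earns $f(S_k)=b_m$. It is the only new job that BD completes in the phase.

Lemma 2 gives $b_l\le b_{l+1}-b_l$. By Lemma 3, deleting the early jobs and the old copy therefore costs at most
$$2\mu+2\sum_{l=0}^{m-1}b_l\le2b_0+2\sum_{l=0}^{m-1}(b_{l+1}-b_l)=2b_m.$$
Deleting the jobs other than $k$ that BD completed costs at most $a-b_m$. We claim that the straddlers and $k$ together cost at most $2b_m$.

Suppose first that every new job $j$ has $f(S_j)\le b_m$. Then Lemma 4 costs at most $b_m$, and deleting $k$ costs at most $b_m$.

Suppose instead that some new job $j$ has $f(S_j)>b_m$. Then $S_j<S_k$, so $j\ne k$ and $j$ is waiting at $t_1$. By Lemma 2, $j$ has class $m$ and $r_j+S_j\ge t_1$. Thus $j$ is young at $t_1$, and $r_j\ge t_1-S_j>r_k$. Lemma 4 costs at most $2b_m$. If $k$ is late, we replace it by a copy of $j$ at no cost.

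This proves the claim. The total cost is at most $4b_m+(a-b_m)\le4a$, so (1) holds in both cases.

At the start of the first phase, $V\ge R^*$. At the end of the last phase, $V=0$. If there is a gap between two phases, no job is waiting during it, so $V$ does not decrease across the gap. Summing (1) over the phases gives $R^*\le4R_{BD}$. ∎

## VI. Conclusion

When all jobs share a known, nonnegative and non-increasing reward function, a deterministic online server can always earn a quarter of the offline optimum. Exponential rewards already make this constant sharp. A discipline that ignores the reward function loses a factor logarithmic in the range of job sizes.

These results do not identify the best discipline for a particular arrival distribution. The best randomized constant for known $f$ also remains open, as does a polynomial-time guarantee of $1/4$.

## Appendix

Lemmas 4 and 5 use the following claim.

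**Claim 1.** *Consider a residual schedule at $t_0$ in priority form. Let $j_1,\dots,j_n$ be its straddlers in decreasing order of priority, and let $w_1,\dots,w_n$ be their rewards.*

a) *We have $r_{j_1}>\dots>r_{j_n}$ and $C_{j_1}<\dots<C_{j_n}$. Only $j_n$ can be old.*

b) *An old job that is not early completes after every straddler other than itself.*

c) *Let $1\le k\le n$. The time held by $j_1,\dots,j_k$ can be redistributed among them so that, apart from one job $T$, they do not straddle and they earn at least $w_2+\dots+w_k$ in total.*

*Proof.* a) Let $j$ and $i$ be straddlers, with $j$ of higher priority. Job $i$ is served at some time $t<t_1$. Since $j$ is unfinished at $t$, it has not yet arrived. Thus $r_j>t\ge\max\{r_i,t_0\}$. Also, $i$ is unfinished at $r_j<t_1$ and is not served between $r_j$ and $C_j$. Hence $C_i>C_j$.

b) Such a job is available and unfinished throughout $[t_0,t_1)$. Every other straddler is served during this interval, so it has higher priority and completes first.

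c) For $k=1$, take $T=j_1$. Given $T$ for $k-1$, pool the time held by $T$ and $j_k$. Give the first $S_{j_k}$ units to $j_k$ and the last $S_T$ units to $T$. This respects arrivals, since $r_T>r_{j_k}$ and at least $S_T$ pooled units lie after $r_T$.

Both jobs arrive no earlier than $r_{j_k}$ and complete by the original time $C_{j_k}$. So each earns at least $w_k$. They are now served one after the other, so at most one straddles. Set aside one that does not straddle, and call the other $T$. ∎

### A. Proof of Lemma 1

An old job $i$ earns at most $f(t_0+S_i-r_i)$. This is the score of a one-job list, so it is at most $\mu$.

Now take a set of old jobs with short total size $y$. Suppose that it contains both a job $h$ and its copy. Put $P=t_0+S_h-r_h$. Since $h$ is young at $t_0$, we have $y\ge2S_h\ge P$, and so $f(y)\le f(P)\le\mu$. As $y$ is short, this forces $y<x$. Then $f(P)\ge f(x)\ge\mu$. The list consisting of $h$ alone thus has the largest score and has size below $x$. This contradicts the choice of the initial list.

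We may therefore treat the copy, if present, as its original. Order the set by completion time. This gives a list $L$ of size $y$ whose value is at least what the set earns. If $f(y)>\mu$, then $v(L)\le\mu$, because no score exceeds $\mu$. If $y<x$, then $f(y)\ge\mu$ while the score of $L$ is below $\mu$, so $v(L)<\mu$. ∎

### B. Proof of Lemma 2

At all times, the size $y$ of the current plan satisfies $f(y)\ge b$. A shortening switch to job $i$ has $S_i<z-r_i\le y$, and so $f(S_i)\ge b$. Hence, between doubling switches, $b$ does not decrease and $z$ does not increase.

Initially $(b,z)=(\mu,t_0+x)$. Just after doubling switch $l$, we have $(b,z)=(f(s_l),u_l+s_l)$. The time $u_{l+1}$ is at most the last value that $z$ takes before the next doubling switch or the end of the phase. Together with the doubling rule, these facts give a) and b).

Just after a job $i$ has been examined, $f(S_i)\le2b$ and $r_i+S_i\ge z$, whether or not a switch was made. This gives c). ∎

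### C. Proof of Lemma 3

We assign to each new early job a different index in $\{1,\dots,m\}$. For this purpose, serve these jobs alone under FCFS. They still all complete before $t_1$, since a work conserving discipline minimizes the last completion time.

Suppose that job $i$ then occupies $(\alpha,\alpha+S_i]$. Choose $l$ with $u_{l-1}\le\alpha<u_l$. Since $r_i<u_l$, its class is at most $l-1$.

- If its class is $l-1$, then $\alpha+S_i\ge r_i+S_i\ge u_l$.
- If its class is smaller, then $f(S_i)\le2b_{l-2}<f(s_{l-1})$. Hence $S_i>s_{l-1}\ge u_l-u_{l-1}$, and again $\alpha+S_i\ge u_l$.

Thus $u_l\in(\alpha,\alpha+S_i]$. It follows that $l\le m$ and that different jobs receive different indices. Moreover, $f(S_i)\le2b_{l-1}<f(s_l)$. So job $i$ earns at most $2b_{l-1}$ in any schedule, and $S_i>s_l\ge u_{l+1}-u_l$.

Let $U\subseteq\{1,\dots,m\}$ be the set of unassigned indices. The early jobs have total size below $t_1-t_0$. Subtracting the new ones, we find that the old early jobs have total size
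$$y<(u_1-u_0)+\sum_{l\in U}(u_{l+1}-u_l)\le x+\sum_{l\in U}s_l.$$

If $y>0$, lay these jobs end to end on a segment of length $y$. Divide it into $|U|+1$ pieces, with lengths proportional to $x$ and the $s_l$ for $l\in U$. Every piece is short. By Lemma 1, the jobs contained in one piece earn at most $\mu$ in the given residual schedule. Each of the $|U|$ division points is interior to at most one job, which also earns at most $\mu$. The old early jobs therefore earn at most
$$\mu+2\mu|U|\le\mu+\sum_{l\in U}2b_{l-1}.$$
Adding $2b_{l-1}$ for each assigned index $l$ proves the lemma. ∎

### D. Proof of Lemma 4

Put the schedule in priority form. If it has straddlers, apply Claim 1c with $k=n$ and delete $T$. The loss is at most $w_1$. If $j_1$ is old, then $w_1\le\mu$. If it is new, then $w_1\le f(S_{j_1})$. ∎

### E. Proof of Lemma 5

Put the schedule in priority form, and call the copy $d$. Every new job earns at most $2\mu$.

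If $d$ is early, the construction of Lemma 4 leaves it early and we are done. If no new job straddles, there is at most one straddler. Deleting it and $d$ costs at most $2\mu$.

Otherwise, apply Claim 1c to all the new straddlers. This leaves a new job $T$, with $S_T\ge S_d$. If we disregard the reward of $T$, the loss so far is at most $w_1\le2\mu$. Let $J$ be the old straddler, if there is one and it is not $d$.

It remains to recover the original rewards $w_J$ and $w_d$ using only the time held by $T$, $J$ and $d$. For each such job $X$, let $p_X$ and $q_X$ be the amounts of time it holds before and after $t_1$. We write $C_J$ and $C_d$ for the original completion times, and use three facts.

- By Claim 1, all the time held by $T$ precedes $C_J$ and $C_d$, and $C_J<C_d$.
- Job $T$ arrives after $J$ and $d$, and before $t_1$. It earns at least $w_J$ if it completes by $C_J$, and at least $w_d$ if it completes by $C_d$.
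- Jobs $J$ and $d$ are available from $t_0$, and they lose nothing by becoming early.

First suppose that there is no $J$. If $p_T>q_d$, the pooled time before $t_1$ exceeds $S_d$. We make $d$ early and delete $T$. Otherwise $q_T+q_d\ge S_T$. We make $T$ late, completing it by $C_d$, and delete $d$.

Now suppose that $J$ exists. Then $d$ is late, so $p_d=0$ and $q_d=S_d$. The following cases cover all possibilities.

1. *$p_T>q_J+S_d$.* Then $p_T+p_J>S_J+S_d$. Make $J$ and $d$ early, and delete $T$.
2. *$q_J<p_T\le q_J+S_d$.* Then $p_T+p_J>S_J$ and $q_T+q_J+S_d\ge S_T$. Make $J$ early. Make $T$ late, completing it by $C_d$. Delete $d$.
3. *$p_T\le q_J$ and $p_T+p_J>S_d$.* Make $d$ early. Since $q_T+q_J\ge S_T$, we can make $T$ late and complete it by $C_J$. Delete $J$.
4. *$p_T\le q_J$ and $p_T+p_J\le S_d$.* Then $p_J\le S_d-p_T\le S_T-p_T=q_T$. Delete $d$, and use the pooled time after $t_1$ to serve first $J$ and then $T$. Since $q_T+q_J\ge S_J$, job $J$ completes by $C_J$. Since $q_T+q_J+S_d\ge S_T+S_J$, job $T$ completes by $C_d$.

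In every case the two remaining jobs earn at least $w_J+w_d$, neither straddles, and there is no late copy. ∎

### F. Proof of Theorem 2

Small differences in size produce large differences in exponential reward. We use this to reproduce Woeginger's weighted interval construction [8] against a server that may resume jobs and share service.

*Parameters.* Fix $1<c<4$ and $\eta>0$. Choose integers $H\ge1$ and $N\ge2$ with $4^{1/H}\le1+\eta$ and $c(c/4)^{N-2}\le1$. Choose $\delta>0$ with $N(H+1)4^N\exp(-\kappa\delta)\le\eta$. Put
$$\Lambda=\frac{N\ln4}{\kappa},\qquad g_N=3\delta,\qquad g_i=(H+2)g_{i+1}+\Lambda\quad(0\le i<N).$$

A job of *weight* $w\in[1,4^N]$ has size $g_0-(\ln w)/\kappa$, which lies in $[g_0-\Lambda,g_0]$. Its *wait* is its time in the system minus the service it has received. We measure rewards in units of $\exp(-\kappa g_0)$. A job of weight $w$ and total wait $y$ then earns $w\exp(-\kappa y)$.

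Call a released job *live* while its wait is below $\delta$. We shall release at most $N(H+1)$ jobs, so those that cease to be live earn at most $\eta$ in total.

*Construction.* Set $v_0=1$, $A_0=0$ and $\tau_1=0$. In round $i$, let
$$y_i=\max\{v_{i-1},\,cv_{i-1}-A_{i-1}\}.$$
For $k=0,\dots,H$, release job $k$ at time $\tau_i+kg_i$, with weight $v_{i-1}(y_i/v_{i-1})^{k/H}$. These weights are at most $4^i$, and consecutive ones differ by a factor of at most $1+\eta$.

Inspect the system at time $\tau_i+(H+1)g_i$. If no live job has weight above $v_{i-1}$, stop. Otherwise, select such a job. It is job $k$ of this round for some $k\ge1$. Let $v_i$ be its weight, put $A_i=A_{i-1}+v_i$, and *mark* job $k-1$. Let $\tau_{i+1}$ be the arrival time plus the size of the marked job.

Every size is at least $(H+2)g_1$. Hence no job can finish by the inspection of its own round, and $\tau_{i+1}$ comes after that inspection. The selected job cannot finish before
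$$\tau_{i+1}+g_i-\Lambda=\tau_{i+1}+(H+2)g_{i+1},$$
so it is still unfinished at the next inspection.

At most one job is live at each inspection. By induction, the only candidates are the jobs of the current round and the job selected in the previous round. All of them are in the system throughout the last $g_i$ time units. Any two of them accumulate a combined wait of at least $g_i>2\delta$ during that time.

*Termination.* If round $i+1\ge2$ does not stop, then $v_i<v_{i+1}\le cv_i-A_i$. Thus $A_{i+1}\le c(A_i-A_{i-1})$. The ratios $\rho_i=A_i/A_{i-1}>1$, defined for $i\ge2$, satisfy $\rho_2\le c$ and
$$\rho_{i+1}\le c(1-1/\rho_i)\le(c/4)\rho_i.$$
If round $N$ did not stop, we would have $\rho_N\le1$. So the construction stops in some round $i\le N$.

*Rewards.* The discipline earns at most $v_{i-1}+\eta\le(1+\eta)v_{i-1}$. An offline schedule can serve on arrival all the marked jobs and job $H$ of round $i$. It earns at least
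$$\frac{A_{i-1}}{1+\eta}+y_i\ge\frac{cv_{i-1}}{1+\eta}.$$
Since $\pi$ is deterministic, the construction defines a fixed input. On it, $R_\pi/R^*\le(1+\eta)^2/c$. Let $c\to4$ and $\eta\to0$. ∎

### G. Proof of Proposition 2

Let $\mathcal L$ be a family of lists that contains all one-job lists, with estimates $\hat v(L)\ge v(L)$. Suppose that every list $L$ has a *representative* $L'\in\mathcal L$ with $s(L')\le s(L)$ and $\hat v(L')\ge v(L)$. Run BD with step 1 restricted to $\mathcal L$ and with the score $\min\{\hat v(L),f(s(L))\}$.

Lemma 1 remains true. Its first two paragraphs need only that the score of job $i$ alone is at least $f(t_0+S_i-r_i)$. Its last paragraph applies to the representative, whose size is also short, and gives $v(L)\le\hat v(L')\le\mu$.

The rest of the proof of Theorem 1 is unchanged, except for the use of $a\ge\mu$ in (2). If the chosen list always has value at least $\gamma\mu$, where $0<\gamma\le1$, the variant earns at least $R^*/(1+3/\gamma)$.

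a) Put $c_i=\exp(-\kappa(t_0-r_i))$. Placing job $i$ in front of a list $L$ gives the value $\exp(-\kappa S_i)(c_i+v(L))$. Exchanging adjacent jobs shows that any set is best served in non-increasing order of $c_i/(\exp(\kappa S_i)-1)$, which is Rothkopf's rule [12].

Let $M$ be the largest value of a one-job list, and put $\beta=\varepsilon M/n$. Start with the empty list, of size and value zero, and process the jobs in the reverse of Rothkopf's order. At each step, add the lists obtained by placing the current job in front of each retained list. Then, for each interval $[k\beta,(k+1)\beta)$, retain only one list of least size among those with value in that interval.

All values are at most $nM$. So $O(n^2/\varepsilon)$ lists are retained, and the procedure takes $O(n^3/\varepsilon)$ operations. Each trimming loses at most $\beta$ in value, and placing a job in front does not enlarge an earlier error. Hence every list $L$ has a retained list of no greater size and of value at least $v(L)-\varepsilon M$.

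Let $\mathcal L$ consist of the nonempty retained lists and the one-job lists, and set $\hat v=v+\varepsilon M$. If the retained list for $L$ is empty, then $v(L)\le\varepsilon M$ and any single job of $L$ represents it. Since $\mu\ge M$, the chosen list has value at least $\mu-\varepsilon M\ge(1-\varepsilon)\mu$. Take $\gamma=1-\varepsilon$.

b) We use the following result [13]. Suppose that each job has an explicitly given finite set of weighted intervals. We must choose pairwise disjoint intervals, at most one per job. Then half of the maximum total weight can be obtained in polynomial time.

For each positive integer $y$ up to the total waiting size, apply this result to all placements of jobs at integer offsets within $[t_0,t_0+y)$. Weight each placement by its reward. Removing idle time from the solution gives a list of size at most $y$. Its value is at least half that of any list of size at most $y$. Let $\mathcal L$ consist of the nonempty lists so obtained and the one-job lists. Take $\hat v=2v$ and $\gamma=1/2$. ∎

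### H. Proof of Theorem 3

a) Put $B=2K+2$ and $Z=B^K$. For $k=1,\dots,K$, a batch of type $k$ arrives at each of the times $0,B^k,\dots,Z-B^k$. It consists of $2^kB^k$ jobs of size $2^{-k}$. A change of time unit puts all sizes in $[1,2^K)$.

Let $f_k(W)=\exp(-W/B^k)$. Serving only type $k$ completes each batch within time $B^k$. So the optimum for $f_k$ is at least $2^kZ/e$.

Fix any schedule, and let $R_k$ be its reward under $f_k$. We show that
$$\sum_{k=1}^K\frac{R_k}{2^kZ}\le5.\tag{3}$$

A job $i$ of type $l$ contributes at most $(2S_i/Z)\exp(-W_i/Z)$ to the terms with $k\ge l$. Let $\phi(t)=\min\{1,\exp(1-t/Z)\}$. All arrivals precede $Z$, so $\exp(-W_i/Z)\le\phi(C_i)$. Since $\phi$ is non-increasing and the service rate is one,
$$\sum_iS_i\phi(C_i)\le\int_0^\infty\phi(t)\,dt=2Z.$$
These contributions therefore total at most $4$.

For $k<l$, a batch of type $l$ earns at most $\sum_{n\ge1}\exp(-n2^{-l}/B^k)\le2^lB^k$ under $f_k$. There are $Z/B^l$ such batches, so they contribute at most $(2/B)^{l-k}$ to term $k$. The sum over $l>k$ is at most $2/(B-2)=1/K$. This proves (3).

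Taking expectations in (3), some $k$ has $\mathbb E[R_k]\le5\cdot2^kZ/K$. This is at most $5e/K<14/K$ times the optimum for $f_k$.

b) Choose one of the $K$ size ranges $[2^{q-1},2^q)$ uniformly at random, and serve only jobs in that range. The optima of the $K$ ranges sum to at least $R^*$. It is therefore enough to earn $1/24$ of the optimum within a range.

Rescale time so that the sizes lie in $[1/2,1)$. Choose one of two rules by a fair coin. The first follows the slot method of Fung, Poon and Zheng [14].

- *Rule A.* Choose the even or the odd slots $[n,n+1)$ at random. In a chosen slot, serve a job on arrival if it is shorter than all earlier jobs of that slot, displacing the job in service.
- *Rule B.* At every integer time, start the most recently arrived unserved job and run it to completion.

We have $f(W)=\int_0^\infty\mathbf 1\{f(W)>\theta\}\,d\theta$. Fix $\theta$, and call a job *successful* if $f(W)>\theta$. Let $D=\sup\{W:f(W)>\theta\}$, assuming that this set is nonempty. Suppose that an optimal schedule has $N$ successful jobs. It suffices to show that one of the two rules has at least $N/12$ successful jobs in expectation.

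Suppose that $D\le2$. Successful jobs arriving in $[n,n+1)$ are served within $[n,n+3]$, so there are at most six of them. If the slot is chosen, Rule A serves its shortest job without waiting and completes it before $n+2$. That job is successful whenever the optimal schedule has a successful job from this slot. Rule A thus obtains at least $N/12$ in expectation.

Suppose that $D>2$. Call job $i$ *eligible* at the integers in $[r_i,r_i+D-1]$. There is at least one such integer, and a job started while eligible is successful. Let $G$ be the set of times at which Rule B starts an eligible job.

Consider a successful job $i$ of the optimal schedule that Rule B does not start while eligible. Whenever $i$ is eligible, Rule B starts a job at least as recent, which is also eligible. So all these integers lie in $G$, and
$$[r_i,r_i+D]\subseteq\bigcup_{n\in G}[n-1,n+2].$$
The optimal schedule serves all such jobs within this set, whose length is at most $3|G|$. There are thus at most $6|G|$ of them. At most $|G|$ other jobs are started while eligible, so $N\le7|G|$. Rule B therefore has at least $N/7$ successful jobs.

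Accounting for the coin and integrating over $\theta$ completes the proof. ∎
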